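# Exact tests of fit for the bivariate Poisson distribution and the sample size they require

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a test of fit *exact* if its rejection probability equals $\alpha$ throughout the null hypothesis. For the bivariate Poisson distribution we construct a randomized test that is exact and unbiased at every sample size, and consistent against every law outside the closure of the family. We then determine the cost of exactness. Fix $\rho\in(0,1)$ and let $\lambda\to\infty$. To detect all laws with Poisson($\lambda$) marginals and correlation $-\rho$, the best exact test needs $\exp\{(I(\rho)+o(1))\lambda\}$ observations, with $I(\rho)>0$ explicit. A conservative test needs a number that stays bounded. Over alternatives with bounded means, the minimax separation rate of exact tests in total variation is $\log\log n/\log n$, while conservative tests reach $n^{-1/2}$. We also treat approximately exact tests and, for fixed means, find the sharp detection threshold in every fixed dimension.

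## Introduction

Pairs of counts with nonnegative correlation are commonly modelled by the bivariate Poisson distribution (BPD). This is the law of $(Y_1+Y_3,Y_2+Y_3)$ for independent Poisson variables $Y_1,Y_2,Y_3$. Counts with Poisson marginals can also be negatively correlated (see for example Hjort (2026) [7]), and a test of fit for the BPD should notice this.

In one dimension the Poisson model can be tested without approximation, by conditioning on the sample total (Fisher (1950) [5]). In two dimensions, all the tests we know are calibrated asymptotically. Novoa-Muñoz (2018) [13] studies three tests based on the probability generating function (pgf); see also Novoa-Muñoz and Jiménez-Gamero (2014) [15], (2016) [16]. With a parametric bootstrap, their rejection probability tends to $\alpha$ at each fixed parameter with positive covariance. Under regularity conditions they are consistent and detect contiguous alternatives. The later tests of Novoa-Muñoz (2019) [14] and Wang and Weiß (2026) [19] also have approximate levels.

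The purpose of this paper is to find how far "tends to $\alpha$" can be strengthened. We first show that it can be replaced by "equals $\alpha$". Conditioning no longer works, because every conditional test is inconsistent. However, the differential equations of [13] yield a randomized test that is exact, unbiased, consistent, and sensitive to contiguous alternatives that are not tangent to the model.

The main result is the price of this improvement. Let $N_\delta$ be the number of observations needed to reach a given power against all laws with Poisson($\lambda$) marginals and correlation $-\rho$, when the null rejection probability must stay within $\delta$ of $\alpha$. Suppose that $\lambda$ is bounded away from 0, $\rho$ is bounded away from 1, $\delta$ is below a small constant, and $\lambda/\rho\to\infty$. Then

$$N_\delta\asymp\min\Big\{\frac{\log(1/\delta)}{\rho^2},\ e^{(1+o(1))\lambda I(\rho)}\Big\},\qquad I(\rho)=\frac{(1+\rho)^2}{2\rho}\log\frac{1+\rho}{2\rho}-\frac{(1-\rho)(3+\rho)}{4\rho}.$$

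For instance, $I(0.1)\approx3.34$ and $I(0.05)\approx11.4$. The lower bound with $\delta=0$ applies to every exact test, and hence to every unbiased test. Our test attains the exponent without knowledge of $\lambda$ or $\rho$. Theorem 3.8 also covers unequal means with bounded ratio.

Several ideas come from earlier work. Similar tests for incomplete sufficient statistics go back to Wijsman (1958) [20] and Linnik (1968) [10]. The use of analytic power functions to limit unbiased tests goes back to Lehmann (1952) [8]. Andrews (2012) [2] shows that tests of moment inequalities that are similar on the boundary have poor power. The closest recent work is McCormack (2025) [12], which characterizes the existence of unbiased tests on finite sample spaces through polynomials. It studies the least sample size at which a nontrivial unbiased test exists, whereas we study the sample size needed for a given power.

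Our phenomenon depends on the infinite support. Continuing the BPD to negative covariance gives a signed measure that is never a law, but is extremely close to one. Related logarithmic scales occur in the stability of Raikov's theorem (Mačys (1976) [11]).

Section 1 contains definitions and preliminary results. Section 2 constructs the test. Section 3 proves the main theorem. Section 4 gives the rate in total variation, and Section 5 treats the multivariate case.

## 1. Previous results and definitions

### 1.1 Notation

- $x=(x_1,x_2)=(r,s)$ is a point of $\mathbb N_0^2$, and $|x|$ is the sum of its coordinates. The unit vectors are $e_k$, and $\mathbf 1=\sum_ke_k$. Inequalities and integer parts of vectors are taken coordinatewise.
- A law is identified with its probability function. Functions on $\mathbb N_0^2$ are extended by zero, and $\|q\|=\sum_x|q(x)|$.
- $\Theta=\{\theta\in\mathbb R^3:\theta_1>\theta_3,\ \theta_2>\theta_3,\ \theta_3>0\}$. For any $\theta$ we write $a=\theta_1-\theta_3$ and $b=\theta_2-\theta_3$.
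- A test is a function $\Psi:(\mathbb N_0^2)^n\to[0,1]$ of an iid sample. For any summable $q$, possibly complex, $E_q\Psi=\sum\Psi\,q^{\otimes n}$.
- The level $\alpha$ and the required power $\beta$ are fixed, with $0<\alpha<\beta<1$. The positive constants $c,C$ may change from line to line.

If $p$ is a law, expanding $(p+(q-p))^{\otimes n}$ gives

$$|E_q\Psi-E_p\Psi|\le e^{n\|q-p\|}-1.\tag{1}$$

### 1.2 The bivariate Poisson distribution

For $\theta\in\mathbb C^3$, let $P_\theta(r,s)$ be the coefficient of $u_1^ru_2^s$ in

$$g(u;\theta)=\exp\{a(u_1-1)+b(u_2-1)+\theta_3(u_1u_2-1)\}.$$

This is an exponential in the convolution algebra $\ell^1(\mathbb N_0^2)$, so $\theta\mapsto P_\theta$ is entire. The total mass is 1. For $\theta_1,\theta_2>0$ the marginals are Poisson with these means, and the covariance is $\theta_3$.

The null hypothesis is $\{P_\theta:\theta\in\Theta\}$. Put $\mathcal B=\{P_\theta:\theta\in\overline\Theta\}$. By continuity, any constraint on the level extends to $\mathcal B$. An *alternative* is therefore a law outside $\mathcal B$.

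The coefficients of the differential equations in [13] are

$$\begin{aligned}d_1(x;p,\theta)&=(r+1)p(x+e_1)-a\,p(x)-\theta_3\,p(x-e_2),\\ d_2(x;p,\theta)&=(s+1)p(x+e_2)-b\,p(x)-\theta_3\,p(x-e_1).\end{aligned}$$

Let $\sigma_k(x)$ be the total $p$-mass of the three points that appear in $d_k(x;p,\theta)$.

**Lemma 1.1.** *Let $\theta\in\mathbb R^3$.*

*(a) All the $d_k(x;q,\theta)$ vanish if and only if $q$ is a multiple of $P_\theta$.*

*(b) $P_\theta$ is a law if and only if $\theta\in\overline\Theta$.*

**Proof.** (a) The equations $\partial_1g=(a+\theta_3u_2)g$ and $\partial_2g=(b+\theta_3u_1)g$ show that $P_\theta$ satisfies the recurrences. These determine $q$ from $q(0)$, and $P_\theta(0)>0$.

(b) Sufficiency is clear. If $P_\theta\ge0$, its values at $e_1$ and $e_2$ give $a,b\ge0$. If $\theta_3<0$, then $g(u,u;\theta)\to0$ as $u\to\infty$, which is impossible with nonnegative coefficients. $\square$

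### 1.3 Exact tests

**Definition 1.2.** A test is *$\delta$-exact* if $|E_{P_\vartheta}\Psi-\alpha|\le\delta$ for all $\vartheta\in\Theta$. It is *exact* (or similar) if this holds with $\delta=0$. It is *conservative* if $E_{P_\vartheta}\Psi\le\alpha$ on $\Theta$. It is *unbiased* if it is conservative and $E_p\Psi\ge\alpha$ for every alternative $p$.

Each null law is a limit of finitely supported alternatives, so unbiased tests are exact. The next result rules out the univariate method of obtaining them.

**Proposition 1.3.** *There is an alternative $q$ with the following property. For every $n$, every statistic $U$ that is sufficient for the null family, and every test with $E(\Psi\mid U)\le\alpha$ under the null, we have $E_q\Psi\le\alpha$.*

**Proof.** Take $q\propto(P_{(2,2,1)}P_{(3,3,2)})^{1/2}$. By the factorization theorem, the conditional law of the sample given $U$ is the same under $q$ as under the null. The ratio $q(1,s)/q(0,s)=\sqrt{(1+s)(1+2s)}$ is not affine in $s$. For a positive member of $\mathcal B$ this ratio is $a+\theta_3s/b$. Hence $q\notin\mathcal B$. $\square$

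## 2. The test $\Psi_n$

### 2.1 Definition of the test

Let $T\ge2$ be an integer and $u=1-1/T$. Denote by $G,G_1,G_2,G_{12}$ the values at $(u,u)$ of the pgf of $p$ and of its indicated partial derivatives. Define $\theta^{(T)}=\theta^{(T)}(p)$ by

$$\theta_3^{(T)}=\frac{GG_{12}-G_1G_2}{G^2},\qquad a^{(T)}=\frac{G_1}G-u\theta_3^{(T)},\qquad b^{(T)}=\frac{G_2}G-u\theta_3^{(T)}.\tag{2}$$

Then $\theta^{(T)}(P_\theta)=\theta$. List all the triples $(T,k,x)$ by increasing $D=T+|x|$. The position $j$ of a triple satisfies $j\le2D^3$. Put

$$\mu_j(p)=\frac{G^2\,d_k(x;p,\theta^{(T)})}{2D^2}.$$

This quantity vanishes under the null, and it has a bounded unbiased estimator. Indeed, since $iu^{i-1}\le T$, the numbers $G,G_1,G_2,G_{12}$ are expectations of nonnegative functions bounded by $1,T,T,T^2$. Evaluating the two factors of each product at two different observations gives unbiased estimators $w_0,w_1,w_2,w_3$ of $G^2,\ G^2a^{(T)},\ G^2b^{(T)},\ G^2\theta_3^{(T)}$. They are bounded in absolute value by $1,2T^2,2T^2,T^2$.

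With a third observation $X$, set, for $k=1$,

$$H_j=\frac{(r+1)w_0I\{X=x+e_1\}-w_1I\{X=x\}-w_3I\{X=x-e_2\}}{2D^2},$$

and symmetrically for $k=2$. Then $|H_j|\le1$, $EH_j=\mu_j(p)$ and $E|H_j|\le\sigma_k(x)$.

The test is carried out as follows, with all randomizations independent.

1. Form disjoint groups of observations, the $j$-th consisting of $n_j=\lfloor n/(3j(j+1))\rfloor$ sets of three.
2. For each set in group $j$, record the sign of $H_j$ with probability $|H_j|$, and record 0 otherwise. Let $S_j$ be the sum of the records and $M_j$ the number of nonzero ones.
3. Given $M_j$, apply the randomized sign test that rejects for large $|S_j|$, at level $\alpha_j=1-(1-\alpha)^{1/(j(j+1))}$. If $M_j=0$, it rejects with probability $\alpha_j$.
4. Reject the null hypothesis if some group rejects. The empty groups can be merged into one coin toss.

Let $\Psi_n$ be the probability of rejection given the sample. The test is designed to attain the bounds below, and we make no claim about its efficiency in small samples.

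### 2.2 Level and power for finite samples

**Theorem 2.1.** *For every $n$, the test $\Psi_n$ is exact and unbiased. For every law $p$ and every triple with $d_k(x;p,\theta^{(T)})\ne0$,*

$$1-E_p\Psi_n\le\frac{C\,(T+|x|)^{16}\,\sigma_k(x)}{n\,G^4\,d_k(x;p,\theta^{(T)})^2},\tag{3}$$

*where $C$ depends only on $\alpha$.*

**Proof.** Let $\beta_j$ be the probability that group $j$ rejects. Then

$$1-E_p\Psi_n=\prod_j(1-\beta_j),\qquad\prod_j(1-\alpha_j)=1-\alpha.$$

Given $M_j$, the nonzero records are iid signs, and they are fair when $\mu_j=0$. The two-sided sign test is unbiased (Lehmann and Romano (2005, Section 4.9) [9]). Thus $\beta_j\ge\alpha_j$, with equality under the null. This proves the first assertion.

Write $\sigma=\sigma_k(x)$. By Chebyshev's inequality for fair signs, group $j$ rejects whenever $S_j^2>M_j/\alpha_j$. We have $ES_j=n_j\mu_j$, and both $\operatorname{var}S_j$ and $EM_j$ are at most $n_j\sigma$. If $n_j\ge1$, it follows that

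$$1-\beta_j\le P\Big(|S_j|\le\frac{n_j|\mu_j|}2\Big)+P\Big(M_j\ge\frac{\alpha_jn_j^2\mu_j^2}4\Big)\le\frac{8\sigma}{\alpha_jn_j\mu_j^2}\le\frac{192\,j^4\sigma}{\alpha n\mu_j^2}.$$

Here we used $\alpha_j\ge\alpha/(j(j+1))$ and $n_j\ge n/(6j(j+1))$. If $n_j=0$, the last expression exceeds 1, because $\mu_j^2\le\sigma$. Now (3) follows from $j\le2D^3$. $\square$

### 2.3 Fixed and contiguous alternatives

**Theorem 2.2.** *(a) $E_p\Psi_n\to1$ for every law $p\notin\mathcal B$.*

*(b) Let $\theta\in\Theta$, and let $p_n$ be laws with $\sqrt n(p_n-P_\theta)\to q$ in $\ell^1$. If $q$ is not a linear combination of the $\partial P_\theta/\partial\theta_i$, then $\liminf E_{p_n}\Psi_n>\alpha$.*

**Proof.** (a) By Lemma 1.1, some $d_k(x;p,\theta^{(2)})$ is nonzero. Apply (3).

(b) Put $\vartheta_n=\theta^{(2)}(p_n)$. By differentiability, $\sqrt n(P_{\vartheta_n}-P_\theta)$ tends to a linear combination $\dot P$ of the $\partial P_\theta/\partial\theta_i$. Hence

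$$\sqrt n\,d_k(x;p_n,\vartheta_n)=\sqrt n\,d_k(x;p_n-P_{\vartheta_n},\vartheta_n)\to d_k(x;q-\dot P,\theta).$$

The function $q-\dot P$ is nonzero and has sum zero. By Lemma 1.1(a), the limit is nonzero for some $(k,x)$. For the corresponding $j$ we have $E_{P_\theta}|H_j|>0$, and $S_j/\sqrt{M_j}$ converges in law to a normal variable with variance 1 and nonzero mean. Therefore $\lim\beta_j>\alpha_j$, while $\beta_i\ge\alpha_i$ for all $i$. $\square$

**Remark 2.3.** No moment condition is needed. The contiguous sequences of [13] satisfy the convergence assumption in (b), by uniform integrability.

## 3. Negatively correlated alternatives

### 3.1 The exponent

In this section $\theta=(\theta_1,\theta_2,-\eta)$, where $\eta=\rho\lambda$ and $\lambda=\sqrt{\theta_1\theta_2}$. Let $\mathcal C(\theta)$ be the set of laws with Poisson marginals of means $\theta_1,\theta_2$ and correlation $-\rho$. Let $N_\delta(\theta)$ be the least $n$ for which some $\delta$-exact test has power at least $\beta$ throughout $\mathcal C(\theta)$.

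**Assumption 3.1.** For a fixed $\kappa\in(0,1)$, we have $\theta_1,\theta_2\ge\kappa$, $\ \kappa\le\theta_1/\theta_2\le1/\kappa$ and $0<\rho\le1-\kappa$.

This assumption holds throughout the section. Constants, and the meaning of "large", depend only on $\alpha,\beta,\kappa$. Define

$$m=\frac{ab}\eta,\qquad\omega_1=\frac\eta b=\frac am,\qquad\omega_2=\frac\eta a=\frac bm.$$

Then $m\asymp\lambda/\rho$, $\theta_1=m\omega_1(1-\omega_2)$ and $\theta_2=m\omega_2(1-\omega_1)$. Since $\rho<1$, we have $\omega_1+\omega_2<1$.

Let $t$ be the root in $(\omega_1,1-\omega_2)$ of

$$t\log\frac t{\omega_1}=(1-t)\log\frac{1-t}{\omega_2}.\tag{4}$$

It exists and is unique, since the left side increases from 0 and the right side decreases to 0. Thus $\omega_1=te^{-z(1-t)}$ and $\omega_2=(1-t)e^{-zt}$ for some $z>0$. Put $x^*=(mt^2,\,m(1-t)^2)$ and

$$J=m\Big\{t^2\log\frac t{\omega_1}+(1-t)^2\log\frac{1-t}{\omega_2}+t(1-t)-(1-\omega_1)(1-\omega_2)\Big\}.\tag{5}$$

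For equal means, $t=1/2$ and $J=\lambda I(\rho)$.

**Lemma 3.2.** *(a) We have $x_i^*>\theta_i$. On the real rectangle $\mathcal R=[\theta_1,x_1^*]\times[\theta_2,x_2^*]$ there is a continuous nondecreasing map $v=(v_1,v_2)$ with*

$$v_1(1-v_2)=r/m,\qquad v_2(1-v_1)=s/m,\qquad\omega\le v\le(t,1-t).\tag{6}$$

*There is also a continuous function $\Phi:\mathcal R\to[0,J]$ with $\partial_i\Phi=\log(v_i/\omega_i)$ away from $x^*$.*

*(b) We have $x_i^*-\theta_i\ge cm$ and $J\ge cm$. As $\rho\to0$, $J\sim\frac m2\log(1/\rho)$. For large $m$,*

$$m^{-1}\le a,b\le m,\qquad m^{-2}\le\eta\le m,\qquad\omega_i\ge m^{-2},\qquad J\le3m\log m.$$

**Proof.** (a) By strict convexity, $e^{-z(1-t)}<(1-t)e^{-z}+t$. Hence $\omega_1(1-\omega_2)<t^2$, that is, $\theta_1<x_1^*$. The second coordinate is symmetric.

Let $\Delta=(1-(r+s)/m)^2-4rs/m^2$. It is positive on $\mathcal R\setminus\{x^*\}$ and zero at $x^*$. The solution of the two equations in (6) with $v_1+v_2\le1$ is

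$$v_i=\frac{x_i}m+\frac{2rs/m^2}{1-(r+s)/m+\sqrt\Delta}.$$

It is increasing, equals $\omega$ at $(\theta_1,\theta_2)$, and equals $(t,1-t)$ at $x^*$. Put

$$\Phi=r\log\frac{v_1}{\omega_1}+s\log\frac{v_2}{\omega_2}+m\{(1-v_1)(1-v_2)-(1-\omega_1)(1-\omega_2)\}.$$

By (6) this expression is stationary in $v$, which gives the formula for $\partial_i\Phi$. So $\Phi$ increases from 0 at $(\theta_1,\theta_2)$ to $J>0$ at $x^*$.

(b) The positive numbers $J/m$ and $(x_i^*-\theta_i)/m$ are continuous functions of $(\rho,\theta_1/\theta_2)$. As $\rho\to0$ we have $\log(1/\omega_i)=\log(1/\rho)+O(1)$, so (4) gives $t\to1/2$. Hence, uniformly, $J/m\sim\frac12\log(1/\rho)$ and $(x_i^*-\theta_i)/m\to1/4$. Compactness gives the two lower bounds. The displayed inequalities follow from $a,b\ge\kappa$, $\omega_i<1$ and (5). $\square$

### 3.2 A law close to the signed measure $P_\theta$

The next two lemmas are stated in dimension $d$, for use in Section 5. The first uses the ratio induction familiar from matching and independence polynomials (Heilmann and Lieb (1972) [6], Scott and Sokal (2005) [18]).

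**Lemma 3.3.** *Let $\gamma>0$, and define $f_x$ by*

$$\exp\Big(\sum_iu_i-\gamma\prod_iu_i\Big)=\sum_{x\in\mathbb N_0^d}f_x\prod_i\frac{u_i^{x_i}}{x_i!}.$$

*If a coordinate of $y$ is zero, then $f_y=1$. If $\gamma\prod_i(y_i+h)\le h$ for some $h>0$, then $f_y>0$.*

**Proof.** The first assertion is immediate, so let $y\ge\mathbf1$. Differentiation gives

$$f_x=f_{x-e_i}-\gamma f_{x-\mathbf1}\prod_{l\ne i}x_l\qquad(x\ge\mathbf1).$$

We show by induction on $|x|$, for $x\le y$, that $f_x>0$ and that $f_{x-e_i}\le(1+h/y_i)f_x$ whenever $x_i\ge1$. This is clear if a coordinate of $x$ is zero. Otherwise the induction hypothesis gives $f_{x-\mathbf1}\le f_{x-e_i}\prod_{l\ne i}(1+h/y_l)$. Therefore

$$\frac{f_x}{f_{x-e_i}}\ge1-\gamma\prod_{l\ne i}(y_l+h)\ge\frac{y_i}{y_i+h}.\qquad\square$$

The second lemma adapts the rounding step of Altschuler, Weed and Rigollet (2017) [1]. Write $\varphi(x)=1+\sum_ix_i^2$.

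**Lemma 3.4.** *Let $q$ be a summable real function on $\mathbb N_0^d$ whose one-dimensional marginals are laws. Suppose that $q\ge0$ on a set $\mathcal G\subset[0,R]^d$, where $R\ge1$, and that $\nu=\sum_{x\notin\mathcal G}\varphi|q|$ is finite. Then there is a law $Q$ with the same marginals and $\sum\varphi|Q-q|\le C_dR^2\nu$.*

**Proof.** Restrict $q$ to $\mathcal G$. In each marginal, the total excess over the target is at most $\nu$. For $i=1,\dots,d$ in turn, scale down every slice $\{x_i=l\}$ whose mass exceeds its target. This removes mass at most $d\nu$ and leaves $q'\ge0$ with

$$\sum\varphi|q-q'|\le\nu+(1+dR^2)d\nu.$$

The marginals of $q-q'$ are nonnegative and have a common total. Let $\Gamma\ge0$ be any measure with these marginals, and put $Q=q'+\Gamma$. Since $\varphi$ is a sum of functions of one coordinate, $\sum\varphi\Gamma=\sum\varphi(q-q')$. $\square$

**Lemma 3.5.** *Let $\mathcal G=\{x\in\mathbb N_0^2:\sqrt r+\sqrt s\le\sqrt m\}$. Then $P_\theta>0$ on $\mathcal G$, and $|P_\theta|\le e^{-J}$ outside $\mathcal G$.*

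**Proof.** Positivity follows from Lemma 3.3 with $\gamma=1/m$ and $h=\sqrt{rs}$, because $(r+h)(s+h)=h(\sqrt r+\sqrt s)^2$.

For the bound we use twice the inequality

$$t(1-t)(A+B)^2\le tA^2+(1-t)B^2.\tag{7}$$

Let $u^*=(e^{z(1-t)},e^{zt})$ and $|\zeta_1|=|\zeta_2|=1$. Then

$$\log\frac{|g(u_1^*\zeta_1,u_2^*\zeta_2;\theta)|}{g(u^*;\theta)}=-\frac m2\Big\{t|\zeta_1-1|^2+(1-t)|\zeta_2-1|^2-t(1-t)|\zeta_1\zeta_2-1|^2\Big\}.$$

This is nonpositive, by (7) and $|\zeta_1\zeta_2-1|\le|\zeta_1-1|+|\zeta_2-1|$. By (5), $\log g(u^*;\theta)=mzt(1-t)-J$. Cauchy's estimate therefore gives

$$|P_\theta(x)|\le\exp\big[-J+z\{mt(1-t)-(1-t)r-ts\}\big].$$

Outside $\mathcal G$ the term in braces is negative, by (7) with $A=\sqrt s$ and $B=\sqrt r$. $\square$

**Proposition 3.6.** *For large $m$ there is $Q\in\mathcal C(\theta)$ with $\|Q-P_\theta\|\le m^{13}e^{-J}$.*

**Proof.** Cauchy's estimate at radius 2 gives $|P_\theta(x)|\le e^{7m}2^{-|x|}$. We use this for $|x|>m^2$, and Lemma 3.5 otherwise. It follows that

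$$\nu=\sum_{x\notin\mathcal G}\varphi|P_\theta|\le m^9e^{-J}.$$

Lemma 3.4 gives a law $Q'$ with the required marginals and $\sum\varphi|Q'-P_\theta|\le m^{12}e^{-J}$. Its covariance is $-\eta-\varepsilon$, where $|\varepsilon|\le m^{12}e^{-J}$. These errors are exponentially small in $m$.

It remains to correct the covariance. Some $y\in\mathcal G$ has $P_\theta(y)\ge m^{-3}$. For every $x$, the recurrences give

$$aP_\theta(x+e_2)\ge\eta P_\theta(x)-\nu,\qquad bP_\theta(x+e_1)\ge\eta P_\theta(x)-\nu.$$

Hence $P_\theta\ge m^{-11}$ at $y$, $y+e_1$, $y+e_2$ and $y+\mathbf1$. Add $\varepsilon$ to $Q'$ at $y$ and $y+\mathbf1$, and subtract it at the other two points. This preserves nonnegativity and the marginals, and makes the covariance $-\eta$. $\square$

### 3.3 Every law in $\mathcal C(\theta)$ violates a recurrence

The next result is the converse of Proposition 3.6. Its proof follows the recurrences from the centre of the law out to $x^*$, and shows that they have no positive solution slightly beyond that point.

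**Proposition 3.7.** *Let $m$ be large and $\tau=\exp(-J-40\sqrt m\log m)$. For every $p\in\mathcal C(\theta)$ there are $k$ and a lattice point $x\in[0,2m]^2$ with*

$$|d_k(x;p,\theta)|>m^{-11}\sigma_k(x)+\tau.$$

**Proof.** Suppose not.

*Step 1: relations between neighbouring masses.* In $d_k(x;p,\theta)$ the coefficient of $p(x)$ lies in $[-m,0]$, and the other two coefficients are at least $m^{-2}$. Hence each of the four neighbours $y$ of a point $x\in[0,2m]^2$ satisfies

$$p(y)+\tau\le m^4(p(x)+\tau).\tag{8}$$

Call $x\in[0,3m/2]^2$ *heavy* if $p(x)\ge m^{11}\tau$. At a heavy point, (8) gives $p(x+e_k)>0$. For $y\in\{x,x-e_k\}$ it also gives $\sigma_k(y)\le6m^8p(x)$, and so

$$|d_k(y;p,\theta)|\le m^{-2}p(x).$$

If $x_k=0$, then $d_k(x-e_k;p,\theta)$ is identically zero, so this bound still holds.

Put $V_k(x)=\omega_kp(x-e_k)/p(x)$. Divide $d_1(x)$ by $ap(x)$, divide $d_2(x)$ by $bp(x)$, and divide $d_1(x-e_1)-d_2(x-e_2)$ by $mp(x)$. At every heavy point we obtain

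$$\Big|\frac{r+1}{mV_1(x+e_1)}-1+V_2(x)\Big|\le\frac1m,\qquad\Big|\frac{s+1}{mV_2(x+e_2)}-1+V_1(x)\Big|\le\frac1m,\tag{9}$$

$$\Big|V_1(x)-V_2(x)-\frac{r-s}m\Big|\le\frac1m.\tag{10}$$

*Step 2: a starting point.* By Chebyshev's inequality, the box $\{x:x_i\le\theta_i+2\sqrt m,\ i=1,2\}$ has probability at least $1/2$. Let $x^0$ maximize $p$ on it. Then $p(x^0)\ge m^{-3}$, so $x^0$ is heavy, and $V(x^0)\le\omega$.

Moreover $x_1^0\ge\theta_1-2$. This is clear if $x^0+e_1$ is outside the box. Otherwise $V_1(x^0+e_1)\ge\omega_1$, and (9) gives

$$x_1^0+1\ge a(1-\omega_2-1/m)\ge\theta_1-1.$$

Likewise $x_2^0\ge\theta_2-2$.

*Step 3: from $x^0$ to $x^*$.* Let $x^1=\lfloor x^*\rfloor-3\cdot\mathbf1$. By Lemma 3.2(b), $x^1\ge x^0$. Join $x^0$ to $x^1$ by an increasing lattice path. Along it, the point $\tilde x=x+2\cdot\mathbf1$ lies in $\mathcal R\setminus\{x^*\}$. Put $L=\Phi+\log(v_1v_2)$. We claim that along the path

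$$V(x)\le v(\tilde x),\qquad p(x)\ge p(x^0)\exp\{L(\tilde x^0)-L(\tilde x)\}.\tag{11}$$

The oscillation of $L$ is at most $J+4\log m$. So the second inequality implies $p(x)\ge m^{-7}e^{-J}$, and then $x$ is heavy.

The claim holds at $x^0$. Suppose it holds at $x$, and by symmetry let the next point be $x'=x+e_1$. Write $w=v(\tilde x')$. By (6), $w_1(1-w_2)=(r+3)/m$, so both factors are at least $(r+3)/m$. Since $V_2(x)\le w_2$, (9) gives

$$\frac{r+1}{mV_1(x')}\ge1-w_2-\frac1m\ge(1-w_2)\frac{r+2}{r+3}=\frac{r+2}{mw_1}.$$

Thus $V_1(x')\le w_1-w_1/(r+2)\le w_1-1/m$. As $v$ is nondecreasing and $\partial_1\Phi=\log(v_1/\omega_1)$,

$$\log\frac{p(x)}{p(x')}\le\log\frac{w_1}{\omega_1}\le L(\tilde x')-L(\tilde x).$$

This proves the second part of (11) at $x'$, so $x'$ is heavy. Now (10) gives

$$V_2(x')\le w_1-\frac{r+1-s}m=w_2,$$

which completes the induction.

*Step 4: beyond $x^*$.* Let $\ell=\lceil4\sqrt m\rceil$ and $y^j=\lfloor x^*\rfloor+(j+1)\mathbf1$ for $0\le j\le\ell$. The points $y^j$ and $y^j+e_1$ are within $8\sqrt m+11$ steps of $x^1$. By (8) and $p(x^1)\ge m^{-7}e^{-J}$, they are all heavy.

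Put $A_j=V_1(y^j+e_1)$ and $B_j=V_2(y^j)$. By (9), these numbers lie in $(0,2]$ and, for $j<\ell$,

$$\frac{t^2+j/m}{A_j}\le1-B_j+\frac1m,\qquad\frac{(1-t)^2}{B_{j+1}}\le1-A_j+\frac1m.$$

Add the two inequalities, and use $t^2/A_j\ge2t-A_j$ and $(1-t)^2/B_{j+1}\ge2(1-t)-B_{j+1}$. This yields

$$B_{j+1}-B_j\ge\frac j{2m}-\frac2m.$$

Summing gives $B_\ell\ge4-o(1)$ as $m\to\infty$, which contradicts $B_\ell\le2$. $\square$

### 3.4 The required sample size

We use the convention $\log(1/0)=\infty$.

**Theorem 3.8.** *Suppose that Assumption 3.1 holds. There are positive constants $c,C,m_0,\delta_0$, depending only on $\alpha,\beta,\kappa$, such that for $m\ge m_0$ and $0\le\delta\le\delta_0$,*

$$\min\Big\{\frac{c\log(1/\delta)}{\rho^2},\ e^{J-C\log m}\Big\}\le N_\delta(\theta)\le\min\Big\{\frac{C\log(1/\delta)}{\rho^2},\ e^{J+C\sqrt m\log m}\Big\}.$$

*For $\delta>0$ the first upper bound is attained by a conservative test. The second is attained by the unbiased test $\Psi_n$, which does not depend on $\theta$.*

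**Proof.** *Lower bound.* Let $\Psi$ be $\delta$-exact, with power at least $\beta$ on $\mathcal C(\theta)$. For complex $\zeta$ write $P^\zeta=P_{(\theta_1,\theta_2,\lambda\zeta)}$. The function $F(w)=E_{P^{\rho w}}\Psi-\alpha$ is entire. Since $\lambda\sqrt\kappa\le\min(\theta_1,\theta_2)$, we have $|F|\le\delta$ on $[0,\sqrt\kappa]$.

The orthonormal Charlier polynomials $\psi_i(\cdot\,;\mu)$ satisfy

$$\sum_re^{-\mu}\frac{\mu^r}{r!}\psi_i(r;\mu)u^r=\frac{\mu^{i/2}}{\sqrt{i!}}(u-1)^ie^{\mu(u-1)}.$$

This gives the expansion of Campbell (1934) [3],

$$P^\zeta(r,s)=P^0(r,s)\sum_{i\ge0}\zeta^i\psi_i(r;\theta_1)\psi_i(s;\theta_2).$$

By the Cauchy–Schwarz inequality, $\|P^\zeta\|\le(1-|\zeta|^2)^{-1/2}$ for $|\zeta|<1$. Hence $|F(w)|\le\|P^{\rho w}\|^n\le e^{Cn\rho^2}$ on the disc $|w|\le(1-\kappa)^{-1/2}$.

Slit this disc along $[0,\sqrt\kappa]$, and let $\chi=\chi(\kappa)>0$ be the harmonic measure of the slit at $-1$. The two-constants theorem (Ransford (1995, Section 4.3) [17]) gives

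$$|F(-1)|\le\delta^\chi e^{Cn\rho^2}.$$

Since $P^{-\rho}=P_\theta$, Proposition 3.6 and (1) imply

$$\beta-\alpha\le E_Q\Psi-\alpha\le\delta^\chi e^{Cn\rho^2}+\big\{\exp(nm^{13}e^{-J})-1\big\}.\tag{12}$$

One of the two terms is at least $(\beta-\alpha)/2$. For $\delta_0$ small, this is the lower bound.

*Second upper bound.* Let $p\in\mathcal C(\theta)$ and $T=\lceil m^{17}\rceil$. With $u=1$, formula (2) returns $\theta$. Since $1-u^i\le i/T$, replacing 1 by $u=1-1/T$ changes each of $G,G_1,G_2,G_{12}$ by at most $E(1+|X|)^3/T\le Cm^3/T$. So $G\ge1/2$, and each of $a,b,\theta_3$ changes by at most $Cm^5/T\le m^{-11}/2$.

For the pair $(k,x)$ of Proposition 3.7 we obtain

$$d_k(x;p,\theta^{(T)})^2\ge\big(\tfrac12m^{-11}\sigma_k(x)+\tau\big)^2\ge2m^{-11}\sigma_k(x)\tau.$$

Then (3) gives $1-E_p\Psi_n\le m^C/(n\tau)$, as required.

*First upper bound.* For two observations $X,X'$, the variable $(X_1-X_1')(X_2-X_2')/2$ is unbiased for the covariance. Average it over $\lceil C\rho^{-2}\rceil$ independent pairs. Consider the event that this average is at most $-\eta/2$ and the first observation has $|X|\le10(\theta_1+\theta_2)$.

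Suppose the marginals are Poisson with means at most $20(\theta_1+\theta_2)+16$. Then each term has variance $O(\lambda^2)$. With $C$ large, the average differs from the covariance by less than $\eta/2$ with probability at least $9/10$. So the event has probability at least $3/4$ on $\mathcal C(\theta)$, and at most $1/4$ under null laws with such means. Under the remaining null laws, the condition on $|X|$ alone has probability at most $1/4$, by Chebyshev's inequality.

By Hoeffding's inequality, a majority vote over $\lceil8\log(1/\delta)\rceil$ repetitions errs with probability at most $\delta$. Reject if the event occurs in the majority, and otherwise reject with probability $\alpha-\delta$. The null rejection probability lies in $[\alpha-\delta,\alpha]$, and the power is at least $1-\delta\ge\beta$. $\square$

Combining the theorem with (5) and Lemma 3.2(b) gives the two principal regimes.

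**Corollary 3.9.** *(a) If $\rho\in(0,1)$ is fixed and $\theta_1=\theta_2=\lambda\to\infty$, then*

$$\log N_0=\lambda I(\rho)+O(\sqrt\lambda\log\lambda).$$

*(b) If $\theta_1,\theta_2>0$ are fixed and $\rho\to0$, then*

$$\log N_0\sim\frac{\sqrt{\theta_1\theta_2}}{2\rho}\log\frac1\rho.$$

**Remark 3.10.** The statements of [13] on the level and on $n^{-1/2}$ alternatives are pointwise, and Theorem 3.8 does not contradict them. It shows that no test makes both uniform. Suppose the null rejection probability tends to $\alpha$ uniformly on $\Theta$, and fix positive means and $h>0$. Then (12) gives laws with Poisson marginals and correlation $-h/\sqrt n$ against which the power is at most $\alpha+o(1)$, however large $h$ is.

## 4. Alternatives separated in total variation

We now drop the condition on the marginals. Fix $\Lambda>0$, and let $\mathcal A(\varepsilon)$ be the set of laws with $E|X|\le\Lambda$ and $\inf_{P\in\mathcal B}\|p-P\|\ge\varepsilon$.

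**Theorem 4.1.** *Let $\varepsilon_n=\log\log n/\log n$. There are constants $c,C$, depending only on $\alpha,\beta,\Lambda$, such that the following hold for large $n$.*

*(a) No exact test has power at least $\beta$ throughout $\mathcal A(c\varepsilon_n)$.*

*(b) The test $\Psi_n$ has power at least $\beta$ throughout $\mathcal A(C\varepsilon_n)$.*

*(c) Some conservative test has power at least $\beta$ throughout $\mathcal A(Cn^{-1/2})$.*

**Proof.** (a) Take $\theta_1=\theta_2=\lambda=\Lambda/2$ and $\rho=\lambda\varepsilon_n/4$, so that $J\sim2\log n$. By the second inequality in (12), the law $Q$ of Proposition 3.6 has $E_Q\Psi\le\alpha+o(1)$, uniformly over exact tests.

The functional $p(0)p(\mathbf1)-p(e_1)p(e_2)$ is Lipschitz on bounded sets and equals $\vartheta_3P_\vartheta(0)^2$ at $P_\vartheta$. It is nonnegative on $\mathcal B$ and at most $-c\varepsilon_n$ at $Q$. Hence $Q\in\mathcal A(c\varepsilon_n)$.

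(b) Suppose that $E|X|\le\Lambda$ and $E_p\Psi_n<\beta$. For $T=2$, Jensen's inequality gives $G\ge2^{-\Lambda}$. So $\theta=\theta^{(2)}(p)$ is bounded, and (3) gives

$$|d_k(x;p,\theta)|\le C(2+|x|)^8n^{-1/2}.$$

Let $\ell=\lfloor1/(4\varepsilon_n)\rfloor$ and $q=p(0)P_\theta/P_\theta(0)$. Induction on $|x|$ gives

$$\sum_{|x|\le\ell}|p(x)-q(x)|\le C^\ell n^{-1/2}\le n^{-2/5}.$$

On $\{|x|>\ell\}$, the mass of $p$ is at most $\Lambda/\ell$ and that of $|q|$ is at most $C2^{-\ell}$. So $q$ has total mass $1+O(1/\ell)$, and $\|p-P_\theta\|\le C/\ell$. It suffices to show that $\theta$ is within $C/\ell$ of $\overline\Theta$.

Put $\pi_j=\sum_{|x|=j}P_\theta(x)/P_\theta(0)$. Since $p\ge0$, the numbers $a,b,\pi_0,\dots,\pi_\ell$ are all at least $-n^{-1/3}$. With $A=a+b$ and $\eta=-\theta_3$, differentiating $g(u,u;\theta)$ gives

$$j\pi_j+2\eta\pi_{j-2}=A\pi_{j-1}.$$

Suppose that $2\eta(\ell-1)\ge2A^2+1$. The cases $j=\ell$ and $j=\ell-1$ give

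$$2\eta|\pi_{\ell-2}|\le|A\pi_{\ell-1}|+C\ell n^{-1/3},\qquad(\ell-1)|\pi_{\ell-1}|\le|A\pi_{\ell-2}|+C\ell n^{-1/3}.$$

Therefore $|\pi_{\ell-2}|$ and $|\pi_{\ell-1}|$ are at most $C\ell^2n^{-1/3}$. Run backwards, the recurrence gives $|\pi_{j-2}|\le\ell^2|\pi_j|+C\ell|\pi_{j-1}|$. Thus

$$1=\pi_0\le(C\ell)^{\ell+2}n^{-1/3}=n^{-1/12+o(1)},$$

a contradiction. Hence $\theta_3\ge-C/\ell$, which proves (b).

(c) We use a minimum distance test. Let $\Lambda_1=2\Lambda/(1-\beta)$. Choose $\Lambda_2$ so that $P_\vartheta(|X|\le\Lambda_1)\le\alpha$ for all null laws with $\vartheta_1+\vartheta_2>\Lambda_2$. The set $\mathcal B'$ of members of $\mathcal B$ with $\vartheta_1+\vartheta_2\le\Lambda_2$ has an envelope $\bar P(x)=C2^{-|x|}$.

Let $\hat p$ be the empirical law. Reject when the first observation has $|X|\le\Lambda_1$ and $\inf_{P\in\mathcal B'}\|\hat p-P\|>C_1n^{-1/2}$. For any law $p$, the variable

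$$Z=\sum_{x:\,p(x)\le\bar P(x)}|\hat p(x)-p(x)|$$

has $EZ\le Cn^{-1/2}$. For $p\in\mathcal B'$ it equals $\|\hat p-p\|$, so the test is conservative when $C_1$ is large. For any $p$ and any $P\in\mathcal B'$,

$$\|p-P\|=2\sum(P-p)^+\le\|\hat p-P\|+2Z.$$

Markov's inequality for $Z$ and $|X|$ gives the power. $\square$

## 5. Extensions

The $d$-variate model of [13] has pgf

$$\exp\Big\{\sum_ia_i(u_i-1)+\theta_{d+1}\Big(\prod_iu_i-1\Big)\Big\},$$

where $a_i=\theta_i-\theta_{d+1}>0$ and $\theta_{d+1}>0$. Its recurrences are the vanishing of

$$d_k(x;p,\theta)=(x_k+1)p(x+e_k)-a_kp(x)-\theta_{d+1}p(x+e_k-\mathbf1).$$

To define $\Psi_n$, evaluate the pgf and its derivatives at $u\mathbf1$ and replace (2) by

$$\theta_{d+1}^{(T)}=u^{2-d}\,\frac{GG_{12}-G_1G_2}{G^2},\qquad a_k^{(T)}=\frac{G_k}G-u^{d-1}\theta_{d+1}^{(T)}.$$

Replace also the divisor $2D^2$ by $2^{d-1}D^2$. Now $j\le dD^{d+1}$, and the proof of Theorem 2.1 is otherwise unchanged. So $\Psi_n$ is exact and unbiased, and (3) holds with a constant and an exponent that depend on $d$.

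**Theorem 5.1.** *Fix $d\ge2$, means $\theta_1,\dots,\theta_d>0$ and $\xi>0$. Let $\mathcal C_n$ be the set of laws with these Poisson marginals and with all pairwise covariances equal to $-\eta_n$, where*

$$\eta_n=\xi\,\frac{\theta_1\cdots\theta_d}d\Big(\frac{(d-1)\log\log n}{\log n}\Big)^{d-1}.$$

*(a) If $\xi<1$, then for large $n$ there are $Q_n\in\mathcal C_n$ with $E_{Q_n}\Psi\to\alpha$, uniformly over exact tests $\Psi$ based on $n$ observations.*

*(b) If $\xi>1$, then $\inf_{p\in\mathcal C_n}E_p\Psi_n\to1$.*

**Proof.** Write $\eta=\eta_n$ and $\theta=(\theta_1,\dots,\theta_d,-\eta)$. Put $\gamma=\eta/\prod_ia_i$ and $K=(d-1)(d\gamma)^{-1/(d-1)}$. Then

$$K\log K\sim\xi^{-1/(d-1)}\log n.$$

(a) Take $h=K/(d(d-1))$. If $|y|\le K$, the inequality of arithmetic and geometric means gives $\gamma\prod_i(y_i+h)\le h$. So $P_\theta(y)>0$ by Lemma 3.3. Also,

$$\sum_x|P_\theta(x)|K^{|x|}\le\exp\Big(K\sum_ia_i+\eta K^d\Big)=e^{O(K)}.$$

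Thus Lemma 3.4 applies on $\{|x|\le K\}$ with $\nu\le K^{-K}e^{O(K)}$.

Correct the $(i,l)$ covariance as in Proposition 3.6, using the points $0,e_i,e_l,e_i+e_l$. Their masses are bounded below, and the correction affects no other covariance. We obtain $Q_n\in\mathcal C_n$ with

$$\|Q_n-P_\theta\|\le K^{-K}e^{O(K)}=o(1/n).$$

For an exact test, $E_{P_\theta}\Psi=\alpha$ by analytic continuation. Now (1) gives (a).

(b) Let $\tau=K^{-(1+3\varepsilon)K}$, with $\varepsilon\in(0,1)$ so small that $n\tau\ge n^c$ for large $n$. We claim that for large $n$ every $p\in\mathcal C_n$ has

$$|d_k(x;p,\theta)|>\eta^2\sigma_k(x)+\tau$$

for some $k$ and some $|x|\le2K$. Given this, take $T=\lceil\eta^{-3}\rceil$, so that $\theta^{(T)}-\theta=O(\eta^3)$. As in Theorem 3.8, inequality (3) gives $1-E_p\Psi_n\le K^C/(n\tau)\to0$.

Suppose the claim fails along a subsequence. Then $p(x+e_k)\le C(p(x)+\tau)$ for $|x|\le2K$. Since a fixed box holds half of the mass, $p(0)\ge c$.

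Let $x^0=0$ and $x^j=x^{j-1}+e_k$, where $k\equiv j\pmod d$. Put

$$q_j=p(x^j)\prod_i\frac{x_i^j!}{a_i^{x_i^j}},\qquad\pi_j=\gamma\prod_{i\ne k}x_i^j,\qquad\tau'=K^{-\varepsilon K}.$$

Multiply $d_k(x^{j-1};p,\theta)$ by the product in the definition of $q_j$, and divide by $x_k^j$. This factor is at most $(Cj)^j$. For $d\le j\le(1+\varepsilon)K$ we get

$$|q_j-q_{j-1}+\pi_jq_{j-d}|\le\eta(q_j+q_{j-1}+\pi_jq_{j-d})+\tau'.\tag{13}$$

In particular $q_j+\pi_jq_{j-d}\le2(q_{j-1}+\tau')$. Iterating this gives

$$\pi_{j+d}\,q_j\le2^d(q_{j+1}+\tau').$$

Since $\pi_{j+d}\ge c((j+1)/K)^{d-1}$, induction yields, for $j\le(1+\varepsilon)K-d$,

$$q_j\ge c^{j+1}(j!/K^j)^{d-1}\ge e^{-CK}.$$

At each step of this induction, $\tau'$ is negligible compared with $e^{-CK}$.

Near $j_0=\lfloor(1+\varepsilon/2)K\rfloor$, the ratios $q_j/q_{j-1}$ therefore lie between positive constants. Along a further subsequence, $q_{j_0+i}/q_{j_0}\to z_i>0$ for every $i\in\mathbb Z$. By (13),

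$$z_i=z_{i-1}-\pi z_{i-d},\qquad\pi=(1+\varepsilon/2)^{d-1}\frac{(d-1)^{d-1}}{d^d}.$$

We finish with the oscillation argument of Erbe and Zhang (1989) [4]. The number $\varrho=\sup_iz_i/z_{i-1}$ lies in $(0,1]$ and satisfies $\varrho\le1-\pi\varrho^{1-d}$. Hence

$$\pi\le\varrho^{d-1}(1-\varrho)\le\frac{(d-1)^{d-1}}{d^d},$$

a contradiction. $\square$

## Bibliography

[1] Altschuler, J., Weed, J. and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration, *Advances in Neural Information Processing Systems*, **30**.

[2] Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power, Cowles Foundation Discussion Paper 1815R.

[3] Campbell, J. T. (1934). The Poisson correlation function, *Proceedings of the Edinburgh Mathematical Society*, **4**, 18–26.

[4] Erbe, L. H. and Zhang, B. G. (1989). Oscillation of discrete analogues of delay equations, *Differential and Integral Equations*, **2**, 300–309.

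[5] Fisher, R. A. (1950). The significance of deviations from expectation in a Poisson series, *Biometrics*, **6**, 17–24.

[6] Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems, *Communications in Mathematical Physics*, **25**, 190–232.

[7] Hjort, N. L. (2026). Modelling pairs of Poissons and binomials with negative correlation, arXiv:2605.17585.

[8] Lehmann, E. L. (1952). Testing multiparameter hypotheses, *Annals of Mathematical Statistics*, **23**, 541–552.

[9] Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed., Springer.

[10] Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*, American Mathematical Society.

[11] Mačys, J. J. (1976). Sharpness of bounds of stability for Raikov's theorem, *Zapiski Nauchnykh Seminarov LOMI*, **61**, 102–107.

[12] McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach, arXiv:2506.08259.

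[13] Novoa-Muñoz, F. (2018). Tests de bondad de ajuste para la distribución Poisson bivariante, arXiv:1808.10777.

[14] Novoa-Muñoz, F. (2019). Goodness-of-fit tests for the bivariate Poisson distribution, arXiv:1902.08936.

[15] Novoa-Muñoz, F. and Jiménez-Gamero, M. D. (2014). Testing for the bivariate Poisson distribution, *Metrika*, **77**, 771–793.

[16] Novoa-Muñoz, F. and Jiménez-Gamero, M. D. (2016). A goodness-of-fit test for the multivariate Poisson distribution, *SORT*, **40**, 113–138.

[17] Ransford, T. (1995). *Potential Theory in the Complex Plane*, Cambridge University Press.

[18] Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *Journal of Statistical Physics*, **118**, 1151–1261.

[19] Wang, S. and Weiß, C. H. (2026). Novel Stein-type characterizations of bivariate count distributions with applications, arXiv:2602.23775.

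[20] Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests, *Annals of Mathematical Statistics*, **29**, 1028–1045.
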